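# Shortest conformal prediction sets for potential outcomes of continuous treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction set for the outcome at a fixed dose should be valid in finite samples, and it should be short. Schröder et al. (2025) studied validity when the propensity score is known up to a factor $M$, and left tightness open. We determine the optimal length. (1) We give a conformal procedure with coverage at least $1-\alpha$ at the dose itself, for every sample size. It uses Hölder smoothness of the outcome law, and we show that smoothness of the mean cannot suffice. (2) We identify an explicit length $\Lambda^*(P)$ that no valid procedure can beat at a regular distribution $P$, and that ours attains in the limit. (3) For $d$-dimensional doses and smoothness $\beta$, the optimal excess over $\Lambda^*(P)$ is of exact order $n^{-\gamma/(\gamma+d)}$ under a margin condition. Here $\gamma=\beta$ if the propensity is known or its error is smooth in the dose, and $\gamma=\min(\beta,2)$ if the error is only known to be bounded.

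## 1 Introduction

Choosing a dose requires knowing which outcomes are plausible for the patient. Conformal prediction (CP) [2] provides such a range with a finite-sample guarantee. Schröder et al. [1] proposed CP for continuous treatments. Their main result (Theorem 4.5) asserts coverage $1-\alpha$ under a hard intervention whenever the estimated propensity is within a factor $M$ of the truth. It gives no control of length, and they pose tightness as an open problem (their Supplement F.1).

*Motivating example:* A clinician will prescribe a dose of an anticoagulant only if the predicted clotting time lies in a safe range. If the prediction set is too wide, she needs to know whether a better method would help, whether more patients would help, or whether the width is forced by uncertainty about past prescribing.

There are three obstacles. **Challenge (a):** No patient received exactly the target dose. Borrowing efficiently from nearby doses calls for kernels with negative values, which weighted CP does not allow. **Challenge (b):** Giving each calibration point its worst-case weight ignores that every conditional outcome law has mass one. The resulting loss does not vanish with more data. **Challenge (c):** A lower bound must cover all procedures, including those that re-estimate the propensity.

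**Our contributions:** (1) We prove finite-sample coverage at a hard intervention, with no error term and with signed weights (Theorems 4.2 and 4.5). (2) We show that our sets approach an explicit length $\Lambda^*(P)$ (Theorem 4.6). (3) We prove matching lower bounds at individual distributions (Theorem 4.7). Under the conditions of that theorem, the results are as follows.

| Knowledge of the propensity | Optimal expected length minus $\Lambda^*(P)$ |
|---|---|
| Exact | $\asymp n^{-\beta/(\beta+d)}$ |
| Within a factor $M$, error smooth in the dose | $\asymp n^{-\beta/(\beta+d)}$ |
| Within a factor $M>1$, as in [1] | $\asymp n^{-\min(\beta,2)/(\min(\beta,2)+d)}$ |

## 2 Related work

**CP for causal quantities:** Weighted CP [3] was applied to binary treatments in [4] and to continuous treatments in [5, 6]. The guarantee in [5] concerns a distribution over doses and loses an additive term when the weights are estimated. For a known density ratio, Li [10] finds the shortest rule that is valid under weighted exchangeability. A hard intervention has no density ratio. Related impossibility results appear in [15, 16].

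**Robust CP:** The closest work is that of Jin, Ren and Candès [7]; see also [8, 9]. They obtain finite-sample coverage when the likelihood ratio lies in a known band, and a sharpness result for a training-conditional procedure. Sharpness there and in [9] concerns the threshold of a given score. We optimize over all procedures, in a model without hidden confounding. Section 5 shows strict gains in limiting length.

**Localized CP:** Min et al. [11] and Conrad et al. [12] bound local errors at the rate $n^{-\beta/(2\beta+d)}$, up to logarithms, for $\beta\le1$. The bounds in [12] concern the realized set, which is a different criterion from ours. Bugni et al. [13] observe that localization costs only a bias term in marginal coverage. Ohn [14] develops a minimax theory for conformal highest-density sets.

**Borrowed ideas:** Our threshold monotonizes an empirical risk, as suggested for conformal risk control in [17]. We add exact validity for signed weights. The bound in Lemma 4.3 is a form of the dual bound in sharp sensitivity analysis [18], and clipped least favourable densities come from robust testing [19]. Hiding a variable in a fine partition of the covariates follows [20, 21]. Our two-point argument adapts the constrained risk inequality of [22], and the margin condition is of the type introduced in [24].

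**Research gap:** We know of no earlier result that identifies the optimal length, or the rate at which it can be approached, under finite-sample validity at a fixed dose.

## 3 Problem formulation

**Notation:** Fix $\alpha\in(0,1)$, a dose $a^*\in\mathbb R^d$, a window $\mathcal W=\{a:|a-a^*|\le h_0\}$ with $0<h_0\le1$, and constants $\beta>0$ and $L,M\ge1$. The class $\mathcal H(\beta,L)$ consists of the functions $F$ on $\mathcal W$ such that
$$|F|\le L\quad\text{and}\quad|F(a)-F_0(a)|\le L|a-a^*|^\beta$$
for some polynomial $F_0$ of degree less than $\beta$. This polynomial is unique, and its coefficients are bounded uniformly over the class. Hence the class is closed under averaging, and for $\gamma\le\beta$ it is contained in some $\mathcal H(\gamma,L')$. Constants in $\lesssim$ and $\asymp$ may depend on the distribution, the model, $\alpha$ and the kernel, but not on the sample size or bandwidth.

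**Setting:** A distribution $P$ specifies a law $P_X$ on a standard Borel space, a propensity density $\pi(a\mid x)$, and the law of $Y(a)\in\mathcal Y$ given $X=x$. We assume consistency and unconfoundedness. We observe $3n$ i.i.d. copies of $(X,A,Y)$, split into training, offset and calibration folds $\mathcal D_T,\mathcal D_O,\mathcal D_C$ of size $n$.

The estimate $\hat\pi$ is a fixed conditional density, for instance one fitted on separate data. We assume $0<\underline\pi\le\hat\pi\le\overline\pi$ on $\mathcal W$, and put $r(a,x)=\pi(a\mid x)/\hat\pi(a\mid x)$ there.

**Assumption 1** (as in [1]). $\hat\pi/M\le\pi\le M\hat\pi$ everywhere.

**Assumption 2.** For every measurable $\psi$ with $|\psi|\le1$, the map $a\mapsto\mathbb E\,\psi(X,Y(a))$ lies in $\mathcal H(\beta,L)$.

We study three models. None assumes smoothness in $x$.

- $\mathcal P_{\rm known}$: $\pi=\hat\pi$, $M=1$, and Assumption 2 holds.
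- $\mathcal P_{\rm rough}$: Assumptions 1 and 2 hold, with $M>1$.
- $\mathcal P_{\rm smooth}$: Assumption 1 holds at $a=a^*$, and $a\mapsto\mathbb E[r(a,X)\psi(X,Y(a))]$ lies in $\mathcal H(\beta,L)$ whenever $|\psi|\le1$.

**Our objective:** A procedure returns a possibly randomized set $\hat C\subset\mathcal X\times\mathcal Y$, with sections $\hat C(x)$. It is *valid on* $\mathcal P$ if, for an independent new unit,
$$P\big(Y(a^*)\in\hat C(X)\big)\ge1-\alpha\qquad\text{for all }P\in\mathcal P.$$
For statements about length we take $\mathcal Y=[0,1]$, $\nu=P_X\otimes\mathrm{Leb}$ and $|C|=\nu(C)$. We seek
$$\Lambda_n(P,\mathcal P)=\inf\{\mathbb E_P|\hat C|:\hat C\text{ is valid on }\mathcal P\}.$$
The infimum includes procedures tailored to $P$.

**Why smoothness of the law?** The setting of [1] assumes a smooth dose-response curve. If this refers to the conditional mean, no method that returns bounded sets can be valid, even with a known propensity (Proposition A.1). If it refers to individual curves with a known Hölder constant, our coverage result applies in the form of Remark A.2.

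## 4 Shortest CP sets for potential outcomes of continuous treatments

**Scenarios:** We treat a known propensity in Section 4.1 and an unknown one in Section 4.2. Both use two tools.

The first is a bounded kernel $K$ supported in the unit ball, with $\int K=1$ and $\int K(u)u^j\,du=0$ for $0<|j|<\beta$. It can be chosen nonnegative exactly when $\beta\le2$. For $0<h\le h_0$ put
$$K_h(u)=h^{-d}K(u/h),\qquad W_i=\frac{K_h(A_i-a^*)}{\hat\pi(A_i\mid X_i)},\qquad \overline W=\frac{\|K\|_\infty}{\underline\pi h^d}.$$
Every $F\in\mathcal H(\beta,L)$ satisfies
$$\Big|\int K_h(a-a^*)F(a)\,da-F(a^*)\Big|\le e_h:=Lh^\beta\int|K(u)||u|^\beta du.\tag{1}$$

The second is a first-passage threshold. Let $s(x,y)$ be any real score fitted on $\mathcal D_T$, and let $S_i=s(X_i,Y_i)$. For weights $V_i$ and a budget $b$, define
$$T(t)=\sum_{i\in\mathcal D_C}V_i\mathbf 1\{S_i\ge t\},\qquad\hat t=\sup\{t:T(t)>b\},\qquad\hat C=\{s\le\hat t\}.\tag{2}$$
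Here $\sup\emptyset=-\infty$, and $b<0$ gives $\hat t=+\infty$.

We require the scores to have no ties. To arrange this, the procedure attaches an independent uniform $\zeta\in[0,1]$ to each unit, treats it as a coordinate of $X$, and adds a small multiple of it to the score. This preserves the three models.

**High-level outline:** We show that (2) controls a signed expectation exactly. We then bound miscoverage by such an expectation, and show that the best bound of this kind cannot be improved.

### 4.1 Scenario 1: Known propensity score

**Lemma 4.1 (Signed calibration).** *Let $(V_i,S_i)_{i\le n+1}$ be exchangeable, with distinct scores and $|V_i|\le\overline V$. Compute $\hat t$ from the first $n$ pairs with a fixed $b\ge0$. Then*
$$\mathbb E\min\Big(b,\sum_{i=1}^{n+1}V_i\Big)\le(n+1)\,\mathbb E\big[V_{n+1}\mathbf 1\{S_{n+1}>\hat t\}\big]\le b+\overline V.$$
*The first inequality also holds for $b<0$.*

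*Proof.* See Supplement C.1. ∎

**Theorem 4.2 (Coverage for a known propensity).** *With $V_i=W_i$ and $b=(n+1)(\alpha-e_h)-\overline W$, the set (2) is valid on $\mathcal P_{\rm known}$ for every $n$.*

*Proof.* If $b<0$, the set is everything. Otherwise, let index $n+1$ denote an independent observational draw. By (1), the miscoverage is at most $e_h+\mathbb E[W_{n+1}\mathbf 1\{S_{n+1}>\hat t\}]$. By Lemma 4.1, this is at most $\alpha$. ∎

The optimal length in this scenario is the case $M=1$ of the results below.

### 4.2 Scenario 2: Unknown propensity score

Let $\lambda:\mathcal X\to\{0,1\}$ be a *switch*, and put $w(x)=M^{1-2\lambda(x)}$. For a fixed set $C$ define
$$q_a(C)=P\big(Y(a)\notin C(X)\big),$$
$$B^a_\lambda(C)=\mathbb E\lambda(X)+\mathbb E\Big[r(a,X)\Big(w(X)\mathbf 1\{Y(a)\notin C(X)\}-\frac{\lambda(X)}M\Big)\Big].$$
We write $q$ and $B_\lambda$ when $a=a^*$. At each $x$, the switch chooses between an upper bound on miscoverage and a lower bound on coverage.

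**Lemma 4.3.** *If $r(a,\cdot)\in[1/M,M]$, then $q_a(C)\le B_\lambda^a(C)$ for all $\lambda$ and $C$.*

To optimize this bound, suppose that $Y(a^*)$ has a conditional density $p(y\mid x)$ on $[0,1]$. Put $\mu(x,y)=r(a^*,x)p(y\mid x)$ and
$$\operatorname{clip}_\mu(t)=\max\{\mu/M,\min(t,M\mu)\},\qquad f^*(y\mid x)=\operatorname{clip}_\mu(c(x)).$$
Here $c(x)\in[0,\infty]$ is the smallest level at which $\int f^*dy=1$. It exists because the integral rises continuously from $r(a^*,x)/M\le1$ to $Mr(a^*,x)\ge1$. Thus $f^*$ is the flattest conditional density between $\mu/M$ and $M\mu$.

Let $dQ^*=f^*d\nu$, and choose $\tau>0$ with $Q^*(f^*>\tau)\le1-\alpha\le Q^*(f^*\ge\tau)$. Define
$$\Lambda^*(P)=\min\{|C|:Q^*(C)\ge1-\alpha\},\qquad C^*=\{f^*>\tau\},$$
$$D(x)=\int\operatorname{clip}_\mu(\tau)\,dy-1,\qquad\lambda^*=\mathbf 1\{D>0\},\qquad g^*=M^{1-2\lambda^*}\mu.$$
For $M=1$ we have $f^*=g^*=p$, and $\Lambda^*$ is the usual oracle length.

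**Lemma 4.4.** *$\Lambda^*$ is continuous in $\alpha$, and some pair $(\lambda,C)$ has $B_\lambda(C)=\alpha$ and $|C|=\Lambda^*$. Moreover, for all $\lambda$ and $C$, with $g=w\mu$,*
$$\tau(|C|-\Lambda^*)=Q^*(C)-(1-\alpha)+\int_{C\triangle C^*}|f^*-\tau|\,d\nu,\tag{3}$$
$$\tau(|C|-\Lambda^*)=\alpha-B_\lambda(C)+\mathbb E\big[|D|\mathbf 1\{\lambda\ne\lambda^*\}\big]+\int_{C\triangle\{g>\tau\}}|g-\tau|\,d\nu.\tag{4}$$

Both lemmas are proved in Supplement C.1.

**The procedure.** Fit $\lambda$ and $s$ on $\mathcal D_T$. Set
$$\hat O=\frac1n\sum_{i\in\mathcal D_O}\lambda(X_i)\Big(1-\frac{W_i}M\Big),\qquad\sigma^2=\frac2n\Big(1+\frac{L\|K\|_2^2}{\underline\pi h^d}\Big),$$
$$\alpha_n=\alpha-Me_h-\frac{\sigma^2}{4\alpha}-\frac{M\overline W}{n+1}.$$
Return the set (2) with
$$V_i=w(X_i)W_i,\qquad b=(n+1)(\alpha_n-\hat O).\tag{5}$$

**Theorem 4.5 (Coverage for an unknown propensity).** *For every $n$, bandwidth, switch and score, procedure (5) is valid on $\mathcal P_{\rm smooth}$, and hence on $\mathcal P_{\rm known}$. If $K\ge0$, it is also valid on $\mathcal P_{\rm rough}$.*

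*Proof.* See Supplement C.2. ∎

No outcome density is needed for this theorem. On $\mathcal P_{\rm rough}$ with $\beta>2$, we run the procedure with $(2,L')$ in place of $(\beta,L)$.

Rates for the length require a margin condition.

**Assumption 3 (Margin).** There are $\kappa,z_0>0$ such that, for $0<z\le z_0$:

1. $\nu(\tau<g^*\le\tau+z)$ and $\nu(\tau-z<g^*\le\tau)$ both lie in $[z/\kappa,\kappa z]$;
2. either $M=1$ or $P(|D(X)|\le z)\le\kappa z$.

In addition, $0<Q^*(C^*\mid X)<1$ with positive probability.

**Theorem 4.6 (Attained length).** *Let $P\in\mathcal P_{\rm smooth}$ have a density $p$, and put $\rho=h^\beta+(nh^d)^{-1}$.*

*(a) There is a training rule, not depending on $P$, for which $\limsup\mathbb E_P|\hat C|\le\Lambda^*(P)$ whenever $\rho\to0$.*

*(b) Let Assumption 3 hold, and let $\hat\mu,\hat\tau$ be computed from $\mathcal D_T$. Use the switch $\lambda=\mathbf 1\{\int\operatorname{clip}_{\hat\mu}(\hat\tau)\,dy>1\}$, or $\lambda=0$ if $M=1$, and the score $s=-w\hat\mu+\zeta/n$. Then*
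$$\mathbb E_P|\hat C|-\Lambda^*(P)\lesssim h^\beta+\frac1{nh^d}+\mathbb E\big[\|\hat\mu-\mu\|_\infty^2+|\hat\tau-\tau|^2\big].$$

*Proof.* See Supplement C.3. In (4), Lemma 4.1 controls the expectation of the first-order term $\alpha-B_\lambda(\hat C)$, and the other terms are quadratic. This is why no term of order $(nh^d)^{-1/2}$ appears. ∎

A lower bound needs room to perturb $P$ inside the model. The following condition restricts only the distribution at which length is evaluated.

**Assumption 4 (Regularity).** The law of the original covariates is atomless. For $a\in\mathcal W$, the outcome has a density satisfying
$$r(a,x)\,p(y\mid x,a)=\ell_a(x,y)\,\mu(x,y),\qquad\ell_{a^*}=1.$$
For all $(x,y)$, the map $a\mapsto\ell_a(x,y)$ lies in $\mathcal H(\beta,L_0)$, and
$$|\ell_a-1|\le\tfrac12,\qquad\hat\pi(\mathcal W\mid x)\le\tfrac1{3M},\qquad L\ge2ML_0.$$
For $\mathcal P_{\rm rough}$ we also require $\pi=\hat\pi$ and, for some $\omega_0>0$,
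$$\omega(x):=\frac M{(M^2-1)^2}\int_{\{p>0\}}\frac{(Mf^*-p)(Mp-f^*)}p\,dy\ge\omega_0,\qquad|\ell_a-1|\le\frac{\omega_0}2,\qquad L\ge\frac{6L_0}{\omega_0}.$$

Given $L_0$ and $\omega_0$, the conditions on $|\ell_a-1|$, $\hat\pi(\mathcal W\mid x)$ and $L$ hold once the window is small and $L$ is large. Positivity of $\omega(x)$ means that $f^*(\cdot\mid x)$ is unclipped on a set of positive measure.

**Theorem 4.7 (Optimal length).** *Let $\mathcal P$ be one of the three models, and let $P\in\mathcal P$ satisfy Assumption 4.*

*(a) $\Lambda_n(P,\mathcal P)\ge\Lambda^*(P)$ for every $n$, and $\Lambda_n(P,\mathcal P)\to\Lambda^*(P)$.*

*(b) If Assumption 3 also holds, then as $n\to\infty$,*
$$\Lambda_n(P,\mathcal P)-\Lambda^*(P)\asymp n^{-\gamma/(\gamma+d)},\qquad\gamma=\begin{cases}\beta&\text{for }\mathcal P_{\rm known}\text{ and }\mathcal P_{\rm smooth},\\ \min(\beta,2)&\text{for }\mathcal P_{\rm rough}.\end{cases}$$
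*The procedure of Theorem 4.6(b), with $h\asymp n^{-1/(\gamma+d)}$, attains this rate whenever its squared estimation error is of at most this order.*

*Proof.* See Supplement C.4. A propensity error that oscillates rapidly in $x$ cannot be distinguished from a hidden confounder. This forces every valid procedure to cover under $Q^*$. A perturbation near $a^*$ then forces it either to overcover or to fluctuate, and both cost length. ∎

## 5 Examples

**Baselines:** Put $l=\int_C\mu/M\,d\nu$ and $u=\int_{C^c}M\mu\,d\nu$. In the population limit, the marginal rule of [7, Eq. (8)] and [8] certifies coverage $l/(l+u)$. The global bound $\max(l,1-u)$, which underlies the training-conditional rule of [7], is Lemma 4.3 with a constant switch. We grant both baselines their best score and ignore their localization bias.

**Distributions:** Let $M=2$, $\alpha=0.1$, and let $X$ be uniform. Let every $Y(a)$ be independent of $X$ with density $2(1-y)$. The shortest section with miscoverage $q$ then has length $1-\sqrt q$.

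In Example 1, $r\equiv1$. The baselines require $q\le1/37$ and $q\le1/20$, respectively. At $\tau=4/\sqrt{20}<1$ we have $D<0$ and $Q^*(f^*\le\tau)=0.1$, so $\Lambda^*=1-1/\sqrt{20}$. Assumptions 3 and 4 hold for a small window and large $L$.

In Example 2, $r=2$ on half of the population and $r=1/2$ on the other half, throughout $\mathcal W$. Then $f^*=p$, so $\Lambda^*=1-\sqrt{0.1}$. With miscoverages $q_1,q_2$ on the two halves, the baselines require $4q_1+q_2\le5/37$ and $4q_1+q_2\le1/5$, respectively. Cauchy–Schwarz gives their best lengths.

| Limiting length | Marginal rule | Global bound | Ours |
|---|---|---|---|
| Example 1 | 0.84 | 0.78 | 0.78 |
| Example 2 | 0.79 | 0.75 | 0.68 |

## 6 Discussion

**Limitations:** The constants $M,\beta,L$ must be supplied. Coverage is marginal over $X$ and the data, and optimal sets need not be intervals. For $\mathcal P_{\rm rough}$, we prove optimality only at distributions where $\hat\pi$ happens to be correct; elsewhere in that model, shorter sets may be possible. We determine the order of the excess length but not its constant, and we report no experiments.

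**Considerations for practical application:** Any score and switch give valid sets, so poor estimates cost only length. The choice $\lambda\equiv0$ with absolute residuals gives intervals and needs no density estimate.

**Conclusion:** Bounded propensity error determines a limiting length, given by the clipped density $f^*$. Intervening at a single dose adds an excess of order $n^{-\gamma/(\gamma+d)}$. If the propensity error is only known to be bounded, outcome smoothness beyond order two does not improve this rate.

## A Additional theoretical results

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ supported in the unit ball and equal to one on the ball of radius $1/2$. Put $\phi_h(a)=\phi((a-a^*)/h)$. The following is a version of the impossibility of conditional coverage [23].

**Proposition A.1.** *Let $\mathcal Y=\mathbb R$. Suppose a procedure is valid for all distributions with the same covariate law, propensity and conditional mean outcome as $P$. Then, under $P$, the set $\hat C(X)$ is unbounded with probability at least $1-\alpha$.*

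*Proof.* Replace $Y(a)$ by $Y(a)+tR\phi_h(a)$, where $R$ is an independent random sign. This preserves the conditional mean. The data change only if some $|A_i-a^*|\le h$. Letting $h\to0$ gives $P(Y(a^*)+tR\in\hat C(X))\ge1-\alpha$, with the data drawn from $P$. Where $\hat C(X)$ is bounded, the indicator of this event tends to zero as $t\to\infty$. ∎

**Remark A.2.** Suppose Assumption 1 holds and $|Y(a)-Y(a^*)|\le L|a-a^*|^\beta$ almost surely. Run (5) with $K\ge0$ and $e_h$ replaced by zero, and enlarge each section by $Lh^\beta$. The enlargement $C^+$ of any $C$ satisfies $q(C^+)\le q_a(C)$ for $|a-a^*|\le h$. The proof in Supplement C.2 therefore gives validity without Assumption 2.

## B Algorithm

1. Fit $\lambda$ and $s$ on $\mathcal D_T$, and compute $\hat O$ and $b$ on $\mathcal D_O$.
2. If $b<0$, return $\mathcal Y$.
3. Sort $\mathcal D_C$ by decreasing score and accumulate the weights $V_i$.
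4. Let $\hat t$ be the score at which the sum first exceeds $b$, or $-\infty$ if it never does.
5. Return $\{y:s(x,y)\le\hat t\}$.

Calibration takes $O(n\log n)$ operations, and one threshold serves all test points.

## C Proofs

### C.1 Proofs of the supporting lemmas

**Proof of Lemma 4.1.** For $b<0$ the middle term is zero, so let $b\ge0$. Sort all $n+1$ pairs by decreasing score. Let $\Sigma_k$ be the sum of the first $k$ weights, with $\Sigma_0=0$. Let $J$ be the first $k$ with $\Sigma_k>b$, or $n+1$ if there is none.

Let $\hat t_{-j}$ be the threshold computed without the pair of rank $j$. Deleting this pair leaves $\Sigma_1,\dots,\Sigma_{j-1}$ unchanged. So $S_{(j)}>\hat t_{-j}$ holds exactly when none of these sums exceeds $b$, that is, when $j\le J$. Therefore
$$\sum_{j=1}^{n+1}V_{(j)}\mathbf 1\{S_{(j)}>\hat t_{-j}\}=\Sigma_J\in\big[\min(b,\Sigma_{n+1}),\ b+\overline V\big].$$
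Take expectations and use exchangeability. ∎

**Proof of Lemma 4.3.** Let $q_x$ be the miscoverage at dose $a$ given $X=x$. The contribution of $x$ to $B^a_\lambda$ is $Mrq_x$ if $\lambda(x)=0$, and $1-r(1-q_x)/M$ if $\lambda(x)=1$. Both lie in $[q_x,M^2]$. ∎

**Proof of Lemma 4.4.** For integrable $g\ge0$ and $t>0$, a pointwise check gives
$$t|C|+\int_{C^c}g\,d\nu=\int\min(g,t)\,d\nu+\int_{C\triangle\{g>t\}}|g-t|\,d\nu.\tag{6}$$

Consider the pairs $(\mathbf 1\{c\le\tau\},\{f^*>\tau\})$ and $(\mathbf 1\{c<\tau\},\{f^*\ge\tau\})$. In both, $f^*=\mu/M$ on $C$ where $\lambda=1$, and $f^*=M\mu$ on $C^c$ where $\lambda=0$. Hence each $x$ contributes $Q^*(C^c\mid x)$ to $B_\lambda(C)$. Use the first pair when $\zeta$ is below a cutoff and the second otherwise, choosing the cutoff so that $Q^*(C)=1-\alpha$. Then $B_\lambda(C)=\alpha$.

For this $C$, the last integral in (6) vanishes when $g=f^*$ and $t=\tau$. So (6) shows that $C$ is shortest and that
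$$\Lambda^*=\max_{t>0}\frac1t\Big(\int\min(f^*,t)\,d\nu-\alpha\Big),$$
with the maximum at $\tau$. This proves (3). It also shows that $\Lambda^*$ is convex in $\alpha$, and hence continuous on $(0,1)$.

For (4), put
$$G_0(x)=\int\min(M\mu,\tau)\,dy,\qquad G_1(x)=1-\int(\mu/M-\tau)_+\,dy,$$
so that $G_0-G_1=D$. If $c(x)\ge\tau$, then $D(x)\le0$ and $\int\min(f^*,\tau)\,dy=G_0(x)$. If $c(x)\le\tau$, then $D(x)\ge0$ and this integral equals $G_1(x)$. Hence $\tau\Lambda^*+\alpha=\mathbb E\min(G_0,G_1)$.

Since $B_\lambda(C)=\mathbb E[\lambda(X)(1-r(a^*,X)/M)]+\int_{C^c}g\,d\nu$, identity (6) gives
$$\tau|C|+B_\lambda(C)=\mathbb E\,G_{\lambda(X)}(X)+\int_{C\triangle\{g>\tau\}}|g-\tau|\,d\nu.$$
Subtracting yields (4). ∎

**Consequences of Assumption 3.** We will use
$$\nu(|f^*-\tau|\le z)\lesssim z\ \text{ for all }z\ge0,\qquad Q^*(C^*)=1-\alpha,\qquad B_{\lambda^*}(\{g^*>\tau\})=\alpha.\tag{7}$$
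These are immediate for $M=1$. For $M>1$ we have $D\ne0$ almost surely. So $c\ne\tau$, $\lambda^*=\mathbf 1\{c\le\tau\}$ and $C^*=\{g^*>\tau\}$, up to null sets. Since $|D|\le|c-\tau|$, we have $P(|c-\tau|\le z)\lesssim z$. Where $|c-\tau|>z$, the inequality $|f^*-\tau|\le z$ forces $f^*=g^*$. This proves the first claim. In particular $\nu(f^*=\tau)=0$, and the other two claims follow from the proof of Lemma 4.4.

### C.2 Proof of Theorem 4.5

Condition on $\mathcal D_T$ and put $O=\mathbb E\hat O$. For a fixed $C$, unconfoundedness gives
$$\bar B(C):=O+\mathbb E[V\mathbf 1\{Y\notin C(X)\}]=\int K_h(a-a^*)B^a_\lambda(C)\,da.$$
On $\mathcal P_{\rm smooth}$, inequality (1) gives
$$|\bar B(C)-B_\lambda(C)|\le Me_h.\tag{8}$$
On $\mathcal P_{\rm rough}$ with $K\ge0$, Lemma 4.3 and (1) give
$$\bar B(C)\ge\int K_h(a-a^*)q_a(C)\,da\ge q(C)-e_h.$$
In both cases, $q(C)\le\bar B(C)+Me_h$.

In both cases we also have $\mathbb E\,r(a,X)\le\max(L,M)\le LM^2$ on $\mathcal W$. Thus $\mathbb EW^2\le LM^2\|K\|_2^2/(\underline\pi h^d)$, which gives $\operatorname{Var}\hat O\le\sigma^2$.

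Now condition also on $\mathcal D_O$. If $b\ge0$, Lemma 4.1 with $\overline V=M\overline W$ bounds the conditional miscoverage by
$$Me_h+O+\frac{b+M\overline W}{n+1}=\alpha-\frac{\sigma^2}{4\alpha}+O-\hat O=:Z.$$
If $b<0$, the miscoverage is zero. The overall miscoverage is therefore at most
$$\mathbb EZ_+\le\tfrac12\Big(\mathbb EZ+\sqrt{\mathbb EZ^2}\Big)\le\tfrac12\Big(\alpha-\frac{\sigma^2}{4\alpha}+\alpha+\frac{\sigma^2}{4\alpha}\Big)=\alpha.\qquad∎$$

### C.3 Proof of Theorem 4.6

We may assume $\rho\le1$. Note that $0\le\alpha-\alpha_n\lesssim\rho$. We first prove two estimates conditionally on $\mathcal D_T$, uniformly in $\lambda$ and $s$.

**Uniform error.** Put
$$\hat B(t)=\hat O+\frac{T(t)}{n+1},\qquad\Delta=\sup_t\big|\hat B(t)-B_\lambda(\{s<t\})\big|,$$
so that $\hat t=\sup\{t:\hat B(t)>\alpha_n\}$. Symmetrization, followed by Doob's inequality along the sorted scores, gives $\mathbb E\sup_t|T(t)-\mathbb ET(t)|^2\le16n\,\mathbb EV^2$. Combining this with (8), $\mathbb EV^2\lesssim h^{-d}$ and $\operatorname{Var}\hat O\lesssim\rho$ yields
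$$\mathbb E\Delta^2\lesssim\rho.\tag{9}$$

**Unused miscoverage.** Add an independent observational draw to the calibration fold, and put $Z=(b-\sum_{i\le n+1}V_i)/(n+1)$. The lower bound in Lemma 4.1 gives $\mathbb E\bar B(\hat C)\ge\alpha_n-\mathbb EZ_+$.

Since $\bar B(\emptyset)\ge1-Me_h$, we have $\mathbb EZ=\alpha_n-\bar B(\emptyset)\le\alpha-1$. The inequality $(z-k)_+\le z^2/(4k)$ for $k>0$ then gives $\mathbb EZ_+\le\operatorname{Var}Z/(4(1-\alpha))\lesssim\rho$. By (8),
$$\alpha-\mathbb EB_\lambda(\hat C)\lesssim\rho.\tag{10}$$

**Part (a).** Enumerate all pairs $(\lambda_k,C_k)$ built from countable algebras that generate the Borel sets of $\mathcal X$ and $\mathcal X\times\mathcal Y$. Put $z=\rho^{1/4}$. For $k\le1/z$, estimate $B_{\lambda_k}(C_k)$ on $\mathcal D_T$ by the sample version of $\bar B$, and estimate $|C_k|$ by the average section length.

Among the pairs whose estimated bound is at most $\alpha-3z$, select one with the smallest estimated length. If there is none, select $k=1$. Call the selected index $\hat k$, and use $\lambda_{\hat k}$ with the score $s=\mathbf 1_{C_{\hat k}^c}+\zeta/2$.

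Fix $\varepsilon>0$. Apply Lemma 4.4 at a level slightly below $\alpha$, and approximate the resulting pair in the finite measure $(1+\mu)\,d\nu$. This gives a fixed $k$ with $B_{\lambda_k}(C_k)<\alpha$ and $|C_k|\le\Lambda^*+\varepsilon$.

Each estimate has mean squared error $O(\rho)$. By Chebyshev's inequality and (9), with probability $1-O(z)$ all estimation errors and $\Delta$ are at most $z$. On this event, for small $\rho$, the index $k$ is eligible. Hence
$$|C_{\hat k}|\le\Lambda^*+\varepsilon+2z,\qquad B_{\lambda_{\hat k}}(C_{\hat k})\le\alpha-2z.$$
Thus $\hat B(t)\le\alpha-z\le\alpha_n$ for all $t>1/2$, and so $\hat C\subset C_{\hat k}$. Since $|\hat C|\le1$ always, the claim follows.

**Part (b).** Put $\delta=\|\hat\mu-\mu\|_\infty+|\hat\tau-\tau|+1/n$ and $g=w\mu$, so that $|s+g|\le M\delta$. We bound the three terms of (4) at $C=\hat C$. The first, $\alpha-B_\lambda(\hat C)$, is handled by (10).

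Let $N=\{\lambda\ne\lambda^*\}$, which is empty if $M=1$. Otherwise, the bound $|\operatorname{clip}_{\hat\mu}(\hat\tau)-\operatorname{clip}_\mu(\tau)|\le M\delta$ shows that $|D|\le M\delta$ on $N$. So $P_X(N)\lesssim\delta$, and the second term is $O(\delta^2)$.

For the third term, recall that each $x$ contributes a value in $[0,M^2]$ to $B_\lambda$. For $0<z\le z_1:=\min(z_0,\tau/2)$, Assumption 3 and (7) give
$$B_\lambda(\{g>\tau-z\})\le\alpha-\frac{\tau z}{2\kappa}+M^2P_X(N),$$
$$B_\lambda(\{g>\tau+z\})\ge\alpha+\frac{\tau z}\kappa-M^2P_X(N).$$

Take $z$ to be a large constant times $\delta+\Delta+\rho$. If $z\le z_1$, these bounds imply $\hat B(t)\le\alpha_n$ for all $t\ge-\tau+z+M\delta$, and $\hat B(-\tau-z-M\delta)>\alpha_n$. Hence $|\hat t+\tau|\le z+M\delta$, and $|g-\tau|\le z+2M\delta$ on $\hat C\triangle\{g>\tau\}$. The third term is then at most
$$(z+2M\delta)\big[\nu(|g^*-\tau|\le z+2M\delta)+P_X(N)\big]\lesssim z^2.$$
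If $z>z_1$, it is at most $\tau+M^2\lesssim z^2$. Finally, $\mathbb Ez^2\lesssim\mathbb E\delta^2+\rho$ by (9). ∎

### C.4 Proof of Theorem 4.7

In each case, $P$ belongs to $\mathcal P_{\rm smooth}$ with parameters $(\gamma,L')$, where $L'=L$ if $\gamma=\beta$. The upper bounds therefore follow from Theorems 4.5 and 4.6. For the rate, take $h=n^{-1/(\gamma+d)}$ and the fixed choices $\hat\mu=\mu$, $\hat\tau=\tau$. This procedure is tailored to $P$ but valid on the whole model.

For the lower bounds, let $\hat C$ be valid on $\mathcal P$. Here $X$ denotes the original covariates, and all randomization is part of $\hat C$.

**Step 1: Validity extends to a hidden confounder.** A *latent model* draws $X\sim P_X$ and then a real variable $U$ given $X$. It draws the treatment and the potential outcomes independently given $(X,U)$. Call it *admissible* if, for every fixed $(x,u)$, its propensity and outcome laws satisfy the conditions of $\mathcal P$ with the covariate held at $x$.

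Let $P'$ be the resulting law of $(X,A,Y)$, and $Q'$ that of $(X,Y(a^*))$. We claim that admissibility implies
$$\mathbb E_{P'}Q'(\hat C)\ge1-\alpha.\tag{11}$$

Write $U=F(X,\upsilon)$ with $\upsilon$ uniform and independent of $X$. Partition $\mathcal X$ into $J$ cells of equal probability, and draw independent uniforms $\upsilon_1,\dots,\upsilon_J$. Set $U=F(x,\upsilon_j)$ for $x$ in cell $j$.

For fixed $(\upsilon_j)$, the variable $U$ is a function of $X$, so the distribution is unconfounded. It belongs to $\mathcal P$ because $\mathcal H(\beta,L)$ is closed under averaging. Its coverage is therefore at least $1-\alpha$.

Now average over $(\upsilon_j)$. On the event that the $3n+1$ covariates occupy distinct cells, the data and the test unit have the same joint law as in the latent model. The complement has probability at most $(3n+1)^2/J$. Letting $J\to\infty$ proves (11).

**Step 2: Reduction to two points.** Put $h=n^{-1/(\gamma+d)}$. Steps 3 and 4 establish the following facts.

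- **(I)** For every $n$, inequality (11) holds for $(P,Q^*)$.
- **(II)** Under Assumption 3 and for large $n$, it holds for a pair $(P_1,Q_1)$ with $dQ_1=(1+\varepsilon\xi)\,dQ^*$, $\varepsilon\asymp h^\gamma$ and $\chi^2(P_1,P)\lesssim\varepsilon^2h^d$. The function $\xi$ does not depend on $n$, $|\xi|\le1$, and $v:=-\int_{C^*}\xi\,dQ^*>0$.

Fact (I) and identity (3) give the lower bound in part (a).

For part (b), put
$$\mathcal E=\tau(\mathbb E_P|\hat C|-\Lambda^*),\qquad R=\int_{\hat C\triangle C^*}|f^*-\tau|\,d\nu,\qquad Z=Q^*(\hat C\triangle C^*).$$
By (3) and (I), both $\mathbb E_PR$ and $\mathbb E_PQ^*(\hat C)-(1-\alpha)$ lie in $[0,\mathcal E]$. Splitting according to whether $|f^*-\tau|\le\sqrt R$ gives
$$Z\le R+\tau\,\nu(\hat C\triangle C^*)\le R+\tau\big[\nu(|f^*-\tau|\le\sqrt R)+\sqrt R\big].$$
By (7) and $Z\le1$, we get $Z^2\lesssim R$, and hence $\mathbb E_PZ^2\lesssim\mathcal E$. It follows that
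$$\mathbb E_PQ_1(\hat C)\le1-\alpha+\mathcal E-\varepsilon v+\varepsilon\,\mathbb E_PZ,\qquad\operatorname{Var}_PQ_1(\hat C)\le4\,\mathbb E_PZ^2\lesssim\mathcal E.$$

Since $n\varepsilon^2h^d\asymp\varepsilon$, the $\chi^2$-divergence between the two laws of the data is $(1+\chi^2(P_1,P))^{3n}-1\lesssim\varepsilon$. By Cauchy–Schwarz,
$$\mathbb E_{P_1}Q_1(\hat C)-\mathbb E_PQ_1(\hat C)\lesssim\sqrt{\varepsilon\mathcal E}.$$
Together with (II), this gives $\varepsilon v\lesssim\mathcal E+\sqrt{\varepsilon\mathcal E}$. Hence $\mathcal E\gtrsim\varepsilon\asymp n^{-\gamma/(\gamma+d)}$.

**Step 3: The models $\mathcal P_{\rm known}$ and $\mathcal P_{\rm smooth}$.** Put $\xi(x,y)=Q^*(C^*\mid x)-\mathbf 1_{C^*}(x,y)$. Then $|\xi|\le1$ and $\int\xi f^*dy=0$. Under Assumption 3,
$$v=\mathbb E\big[Q^*(C^*\mid X)(1-Q^*(C^*\mid X))\big]>0.$$
Take $\varepsilon=0$ for (I) and $\varepsilon=2^{-\beta-2}h^\beta$ for (II). Then $\varepsilon\le1/4$ and $\varepsilon\phi_h\in\mathcal H(\beta,1/4)$. Note that $L_0\ge1$, because $\ell_{a^*}=1$.

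For $\mathcal P_{\rm known}$, keep the propensity and replace the outcome density on $\mathcal W$ by $p\cdot(\ell_a+\varepsilon\phi_h\xi)$. This distribution lies in the model, so (11) holds directly. Its likelihood ratio to $P$ is $1+O(\varepsilon)$ for $|a-a^*|\le h$ and one elsewhere. This proves (I) and (II).

For $\mathcal P_{\rm smooth}$, draw $U$ from the density $(1+\varepsilon\xi)f^*(\cdot\mid X)$. With the convention $0/0=1$, put
$$k_a=\frac\mu{f^*}\cdot\frac{\ell_a+\varepsilon\phi_h(a)\xi}{1+\varepsilon\xi},\qquad m(x,u)=\int_{\mathcal W}\hat\pi(a\mid x)k_a(x,u)\,da.$$
Assumption 4 gives $k_a>0$, $m\le7/9$ and $\pi(\mathcal W\mid x)\le1/2$. Define the latent model as follows.

- On $\mathcal W$, use the propensity $\hat\pi(a\mid x)k_a(x,u)$ and the outcome $Y(a)=u$.
- Outside $\mathcal W$, use the propensity $(1-m(x,u))\,\pi(a\mid x)/\pi(\mathcal W^c\mid x)$ and the outcome law of $P$.

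This model is admissible. Indeed, $k_{a^*}=\mu/f^*\in[1/M,M]$, and $a\mapsto k_a$ has Hölder constant at most $\frac43M(L_0+\frac14)\le L$.

The law of $(X,Y(a^*))$ is $(1+\varepsilon\xi)\,dQ^*$. On $\mathcal W$, the observed density of $(A,Y)$ given $X$ is $\hat\pi\mu\cdot(\ell_a+\varepsilon\phi_h\xi)$, whereas under $P$ it is $\hat\pi\mu\ell_a$. So the likelihood ratio is $1+O(\varepsilon)$ on $\{|A-a^*|\le h\}$, an event of probability $O(h^d)$. It is one on the rest of $\mathcal W$, and $1+O(\varepsilon h^d)$ outside $\mathcal W$. This proves (I) and (II).

**Step 4: The model $\mathcal P_{\rm rough}$.** Here $\mu=p$.

*Splitting the outcome law.* Put
$$\theta=\frac1{M+1},\qquad p_0=\frac{Mf^*-p}{M-1},\qquad p_1=\frac{Mp-f^*}{M-1}.$$
Both $p_0$ and $p_1$ are conditional densities, and
$$f^*=\theta p_1+(1-\theta)p_0,\qquad p=(1-\theta)p_1+\theta p_0,\qquad\omega=\theta(1-\theta)\int\frac{p_0p_1}p\,dy\le\frac14.$$
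Extend them to $a\in\mathcal W$ by setting
$$t_a=-\frac{1-\theta}\omega\int(\ell_a-1)p_1\,dy,$$
$$p_1^a=p_1\Big(\ell_a+t_a\frac{\theta p_0}p\Big),\qquad p_0^a=p_0\Big(\ell_a-t_a\frac{(1-\theta)p_1}p\Big),$$
with value zero where $p=0$. Both are nonnegative, because $|t_a|\le1/2\le\ell_a$. Also $\int p_1^a\,dy=1$ and $(1-\theta)p_1^a+\theta p_0^a=p(\cdot\mid x,a)$, so both are densities. The factors in parentheses lie in $\mathcal H(\beta,3L_0/\omega_0)\subset\mathcal H(\beta,L/2)$.

*The latent model.* Let $U$ be Bernoulli$(\theta)$ and independent of $X$. Given $U=u$ and $a\in\mathcal W$, let $Y(a)$ have density
$$j_u(a)\,p_1^a+(1-j_u(a))\,p_0^a,$$
with weights $j_u(a)\in[0,1]$ chosen below. For a function $\eta(a)\in[\theta,1-\theta]$, use the propensities
$$\hat\pi\,\frac{\eta}{\theta}\quad\text{if }u=1,\qquad\hat\pi\,\frac{1-\eta}{1-\theta}\quad\text{if }u=0$$
on $\mathcal W$. They satisfy Assumption 1 and average to $\hat\pi$.

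Let $m_u(x)$ be their masses on $\mathcal W$, and let $m=\hat\pi(\mathcal W\mid x)$. Outside $\mathcal W$, use the propensity $\hat\pi\,(1-m_u)/(1-m)$ and the outcome law of $P$. Since $m/M\le m_u\le Mm$ and $m\le1/(M+1)$, Assumption 1 holds there too.

The observed propensity is $\hat\pi$. On $\mathcal W$, the observed outcome density gives $p_1^a$ the weight $j=\eta j_1+(1-\eta)j_0$. It agrees with that of $P$ wherever $j=1-\theta$. The choice $j_1=1$, $j_0=0$, $\eta=1-\theta$ is admissible and proves (I).

*The perturbation.* For a small constant $c_0\in(0,1-2\theta]$, take
$$\varepsilon=c_0h^\gamma/M,\qquad j_1=1-\varepsilon,\qquad j_0(a)=c_0|a-a^*|^\gamma.$$
Multiplication by $|a-a^*|^\gamma$ maps $\mathcal H(\beta,L)$ into $\mathcal H(\beta,O(L))$. For $\gamma=\beta$, use the zero polynomial. For $\gamma=2<\beta$, multiply the approximating polynomial by $|a-a^*|^2$ and discard the terms of degree at least $\beta$. The latent model is therefore admissible when $c_0$ is small.

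Suppose $|a-a^*|\ge h$. At $\eta=1-\theta$ we have $j\ge1-\theta$, because $\theta j_0\ge\theta M\varepsilon=(1-\theta)\varepsilon$. At $\eta=\theta$ we have $j\le\theta+c_0\le1-\theta$. So we can choose $\eta(a)$ with $j=1-\theta$, and the observed law is unchanged at these doses.

For $|a-a^*|<h$, take $\eta=1-\theta$. Then $|j-(1-\theta)|\le\varepsilon$. Since $|p_1^a-p_0^a|\le p(\cdot\mid x,a)/\theta$, we obtain $\chi^2(P_1,P)\lesssim\varepsilon^2h^d$.

The density of $Y(a^*)$ given $X$ is
$$f^*-\theta\varepsilon(p_1-p_0)=(1+\varepsilon\xi)f^*,\qquad\xi=\frac{f^*-p}{(M-1)f^*},$$
with $\xi=0$ where $f^*=0$. We have $|\xi|\le1$, because $p/f^*\in[1/M,M]$.

It remains to check that $v>0$. If $c(x)>\tau$, then $f^*=Mp$ outside $C^*(x)$, and $x$ contributes $(1-Q^*(C^*\mid x))/M$ to $v$. If $c(x)\le\tau$, then $f^*=p/M$ on $C^*(x)$, and $x$ contributes $Q^*(C^*\mid x)$. Assumption 3 therefore gives $v>0$. This proves (II) and completes the proof. ∎
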